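\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=2.65cm,right=2.65cm,top=3.2cm,bottom=3.2cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}

\newcommand{\eps}{\varepsilon}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\mZ}{\mathbb{Z}}
\newcommand{\mT}{\mathbb{T}}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}

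\title[Wave equations controlled by a non-negative damping]{Approximately reachable states of the Dirichlet wave equation controlled by a non-negative damping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine the strong closure of the set of evolution operators of the Dirichlet wave equation in a bounded domain, when the damping ranges over the non-negative functions of space and time supported in a given open set $\omega$. In dimension $d \ge 2$, it consists of all the contractions of the energy space. Thus a state can be approximately reached if and only if its energy does not exceed the initial one. In dimension one, it consists of the doubly stochastic operators acting on the Riemann invariants, so that the convex functionals behind the $L^p$ theory are the only constraints. If the size of the damping is not restricted, a fixed time suffices when $d = 1$, and also when $d \ge 2$ and the waves are observable from the Lipschitz domain $\omega$. We deduce that a single, possibly unbounded, damping makes all the solutions decay at any prescribed rate. This holds in dimension one, and for $d \ge 2$ if the boundary is smooth without contact of infinite order and the Lipschitz domain $\omega$ satisfies the geometric control condition.
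\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}

The subject of this paper is the set of states to which a wave can be brought by damping it. Let $\Omega$ be a bounded connected open subset of $\mR^d$, $d \ge 1$, and let $\omega$ be a non-empty open subset of $\Omega$. We study the system
\be\label{Sys}
\left\{\begin{array}{cl}
\partial_{tt} u - \Delta u + a \partial_t u = 0 & \mbox{ in } \mR_+ \times \Omega, \\[6pt]
u = 0 & \mbox{ on } \mR_+ \times \partial \Omega, \\[6pt]
u(0, \cdot) = u_0, \quad \partial_t u(0, \cdot) = u_1 & \mbox{ in } \Omega,
\end{array}\right.
\ee
where $a = a(t, x)$ is non-negative and vanishes for $x \in \Omega \setminus \omega$. All functions are real valued. The energy space $X = H^1_0(\Omega) \times L^2(\Omega)$ is normed by $\|(u, v)\|^2 = \int_\Omega |\nabla u|^2 + |v|^2$. For $z = (u_0, u_1)$, we write $V_a(t) z = (u, \partial_t u)(t, \cdot)$, and we denote the undamped group by $U(t)$. The operator $V_a(t)$ is a contraction, i.e., its norm is at most $1$, since
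\be\label{energy}
\| V_a(t) z \|^2 + 2 \int_0^t \int_\Omega a |\partial_t u|^2 = \| z \|^2.
\ee
The dampings are taken in the class
$$
\cA_T = \big\{ a \in C^\infty_c \big((0, T) \times \omega \big) ; \ a \ge 0 \big\}.
$$

\medskip
For a given damping, the decay of the energy is well understood. It is exponential under the geometric control condition, by the works of Rauch and Taylor \cite{RT74} and of Bardos, Lebeau, and Rauch \cite{BLR92}, and its rate was identified by Lebeau \cite{Lebeau96}. Time-dependent dampings are treated in \cite{LLTT17, Kleinhenz}. When $\Omega = (0,1)$, the energy is far from being the only monotone quantity. Haraux \cite{Haraux09} observed that, in terms of the Riemann invariants $\rho = \partial_x u + \partial_t u$ and $\xi = \partial_x u - \partial_t u$,
\be\label{convex}
\int_0^1 \Phi(\rho) + \Phi(\xi) \, dx \ \mbox{ is non-increasing in time for every convex } \Phi: \mR \to \mR.
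\ee
The $L^p$ theory of \cite{CMP20, KMJC22} rests on this fact. So does the theorem of Chitour and Nguyen \cite{CN22}, which gives the exponential decay in $L^p$, $1 < p < + \infty$, for every bounded $a(t, x) \ge 0$ having a positive lower bound on a fixed interval. For $d \ge 2$, the wave group is unbounded in the $L^p$-framework if $p \neq 2$ \cite{Peral80}. The work \cite{CN22}, in which the damping is an essentially arbitrary function of space and time, suggests two questions. Is \eqref{convex} the complete list of constraints in dimension one? Does anything replace it in higher dimensions?

Less is known when the damping is to be chosen. Increasing a time-independent damping eventually slows down the decay, see \cite{CZ94}. Castro and Cox \cite{CC01} nevertheless reached arbitrarily large exponential rates on a string with well-chosen profiles. Ghisi, Gobbino, and Haraux \cite{GGH16} considered dampings $a(t)$ acting on the whole domain. They obtained every exponential rate, with a period depending on this rate, and a super-exponential rate determined by the spectrum. They obtained arbitrary rates for finite dimensional systems. One can also view \eqref{Sys} as a bilinear control system. Such problems go back to Ball, Marsden, and Slemrod \cite{BMS82}, see also \cite{Khapalov06, Beauchard11, Pozzoli, BPP26}. In these works the control includes a potential, which can supply energy. Here the force opposes the velocity at every point and at every time.

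\medskip
Our aim is to describe all the operators which can be approximated by the $V_a(T)$. In several dimensions, \eqref{energy} turns out to be the only constraint, even for a weak damping with a small support.

\begin{theorem}\label{thm1}
Let $d \ge 2$, let $\omega \subset \Omega$ be non-empty and open, and let $\lambda > 0$. The closure of
$$
\big\{ V_a(T) ; \ T > 0, \ a \in \cA_T, \ a \le \lambda \big\}
$$
in the strong operator topology is the set of all linear contractions of $X$. In particular, $z_1 \in X$ can be approximately reached from $z_0 \in X$ with such dampings if and only if $\| z_1 \| \le \| z_0 \|$.
\end{theorem}

Hence a lower semicontinuous functional on $X$ which is non-increasing along all these solutions is a non-decreasing function of the energy. There is no analogue of \eqref{convex} for $d \ge 2$.

If large dampings are allowed and the waves are observable, the time can be chosen independently of the target and of the accuracy. In what follows, domains are connected.

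\begin{theorem}\label{thm2}
Let $d \ge 2$ and let $\omega \subset \Omega$ be a Lipschitz domain. Assume that, for some $T_0, c_0 > 0$, the solutions of \eqref{Sys} with $a = 0$ satisfy
\be\label{obs}
\int_0^{T_0} \int_\omega |\partial_t u|^2 \ge c_0 \| (u_0, u_1) \|^2.
\ee
There exists $T_* > 0$ such that, for every $T \ge T_*$, the strong closure of $\{ V_a(T) ; \ a \in \cA_T \}$ is the set of all linear contractions of $X$.
\end{theorem}

We next consider $\Omega = (0, 1)$. Set $\mT = \mR / 2 \mZ$, and associate with $z = (u, v)$ the function $f$ on $\mT$ given by
\be\label{def-f}
f(x) = u'(x) + v(x) \quad \mbox{ and } \quad f(-x) = u'(x) - v(x) \quad \mbox{ for } x \in (0, 1).
\ee
This identifies $W^{1,p}_0(0,1) \times L^p(0,1)$ with the functions of mean zero in $L^p(\mT)$. We extend operators on $X$ to $L^2(\mT)$ by requiring that they fix the constants. An operator is called doubly stochastic if it preserves non-negativity, the constants, and the integral. It is then a contraction of $L^p(\mT)$ for $1 \le p \le + \infty$.

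\begin{theorem}\label{thm3}
Let $\Omega = (0, 1)$ and let $\omega \subset \Omega$ be non-empty and open. There exists $T_* > 0$ such that, for every $T \ge T_*$, the strong closure of $\{ V_a(T) ; \ a \in \cA_T \}$ is the set of all doubly stochastic operators. Moreover, let $1 \le p < + \infty$ and let $f_0, f_1 \in L^p(\mT)$ have mean zero. Then $f_1$ belongs to the $L^p$-closure of $\{V_a(T) f_0; \ a \in \cA_T\}$ if and only if
\be\label{major}
\int_\mT \Phi(f_1) \le \int_\mT \Phi(f_0) \quad \mbox{ for every convex } \Phi: \mR \to \mR.
\ee
The closures are unchanged if $T > 0$ is left free and a bound $a \le \lambda$, $\lambda > 0$, is imposed.
\end{theorem}

These results have the following consequence for stabilization.

\begin{theorem}\label{thm4}
Assume that one of the following holds:
\begin{enumerate}
\item[$i)$] $\Omega = (0, 1)$ and $\omega \subset \Omega$ is non-empty and open;
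\item[$ii)$] $d \ge 2$, $\partial \Omega$ is smooth and has no contact of infinite order with its tangents, and $\omega = \Omega \cap \omega'$ is a Lipschitz domain, where $\omega' \subset \mR^d$ is an open set met by every generalized ray of some fixed length $T_0$.
\end{enumerate}
There exists $T > 0$ with the following property. For every non-increasing $\phi: \mR_+ \to (0, + \infty)$, there is a non-negative, possibly unbounded, $a \in C^\infty([0, + \infty) \times \overline \Omega)$, vanishing for $x \in \Omega \setminus \omega$, such that
\be\label{fast}
\| V_a(t) z \| \le \phi(t) \| z \| \quad \mbox{ for all } t \ge T \mbox{ and } z \in X.
\ee
If $\phi(t) = e^{- \gamma t}$, whatever $\gamma > 0$ is, $a$ can be taken $T$-periodic. In case $i)$, $a$ can be chosen so that \eqref{fast} holds in the norm $\| f \|_{L^p(\mT)}$ for all $1 \le p \le + \infty$ at once.
\end{theorem}

Let us describe the analysis. A very large damping freezes the displacement on its support, and it dissipates almost nothing when this support is thin. We use it as a wall rather than as a brake. In dimension one, walls rearrange the values of $f$, and Theorem \ref{thm3} becomes a sorting problem. For $d \ge 2$, points have zero capacity, and a cloud of tiny frozen balls acts as a potential. This is the strange term of Cioranescu and Murat \cite{CM82}, which was studied for waves in \cite{CDMZ91}. The key step is Proposition \ref{pro-box}: with such potentials, one can apply any orthogonal transformation to the velocity in a box, in a time proportional to its size. Its proof uses the P\"oschl--Teller potential \cite{PT33} and the routing of permutations on a grid \cite{ACG94}. Theorem \ref{thm1} then follows by generating the orthogonal group with reflections, in the spirit of \cite{EP77}. For Theorem \ref{thm2}, we build an orthogonal dilation of the damped equation inside $\omega$. The energy which a damping would destroy is stored in tiny cubes, and it is used later to produce an exact control.

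Our controllability results are approximate and qualitative. We estimate neither the time in Theorem \ref{thm1} nor the size of $a$ in the other statements, and we do not determine the minimal $T_*$. Only the Dirichlet condition is considered.

The plan is the following. Section \ref{sect-lemmas} collects lemmas valid in every dimension. Section \ref{sect-vel} deals with the operations on the velocity. Theorems \ref{thm1} and \ref{thm2} are proved in Section \ref{sect-high}, Theorem \ref{thm3} in Section \ref{sect-one}, and Theorem \ref{thm4} in Section \ref{sect-decay}.

\section{Some useful lemmas}\label{sect-lemmas}

Denote by $\cS_T$ and $\cW_T$ the closures of $\{V_a(T); \ a \in \cA_T\}$ in the strong and the weak operator topology. Their elements are contractions. A box is a product of $d$ bounded open intervals. When $\Omega = \omega = Q$ is a box, we write $X(Q)$ and $\cW_T(Q)$. The orthogonal group of a Hilbert space $H$ is denoted by $\cO(H)$. For a measurable set $E$, we put
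$$
\Pi(u, v) = (0, v), \qquad R(u, v) = (u, -v), \qquad P_E(u, v) = (u, v - \one_E v).
$$

\begin{lemma}\label{lem-basic}
Let $T, T' > 0$.
\begin{enumerate}
\item[$i)$] One has $\cS_T \cS_{T'} \subset \cS_{T + T'}$ and $\cW_T \cW_{T'} \subset \cW_{T + T'}$.
\item[$ii)$] Every orthogonal element of $\cW_T$ belongs to $\cS_T$.
\item[$iii)$] If $V \in \cW_T$, then $R V^* R \in \cW_T$.
\item[$iv)$] If $a \ge 0$ is bounded, measurable, and vanishes for $x \notin \omega$, then $V_a(T) \in \cS_T$.
\item[$v)$] If $E \subset \omega$ is measurable, then $P_E \cS_T \subset \cS_T$.
\end{enumerate}
\end{lemma}

\begin{proof}
Dampings can be concatenated, and the product is separately continuous in both topologies. This gives $i)$. Contractions which converge weakly to an isometry converge strongly, whence $ii)$. For $iii)$, note that $R V_a(T)^* R$ is the evolution operator associated with $a(T - t, x)$. If $u$ is the solution associated with $a$ and $z$, and if $a' \ge 0$, Duhamel's formula gives $\| V_a(T) z - V_{a'}(T) z \| \le \int_0^T \| (a - a') \partial_t u \|_{L^2} \, dt$. Assertion $iv)$ follows by dominated convergence.

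Now let $a(t, x) = \varrho(t) \beta(x)$, where $\varrho, \beta \ge 0$ are bounded and $\int_0^T \varrho = 1$. Set $B(t) = U(-t) \beta \Pi U(t)$, which is symmetric and non-negative. The function $y(t) = U(-t) V_a(t) z$ solves $y' = - \varrho B y$. Comparing it with the solution of $y' = - \varrho B(0) y$, we obtain
\be\label{impulse}
\| U(-T) V_a(T) z - e^{- \beta \Pi} z \| \le \sup_{t \in \operatorname{supp} \varrho, \ 0 \le s \le 1} \big\| \big(B(t) - B(0) \big) e^{- s \beta \Pi} z \big\|.
\ee
In particular, $V_{\beta / \delta}(\delta) \to e^{- \beta \Pi}$ strongly as $\delta \to 0$. Given $a \in \cA_T$, add to it the function $k \delta^{-1} \one_{(T - \delta, T) \times E}$. Letting $\delta \to 0$ and then $k \to + \infty$, we get $P_E V_a(T) \in \cS_T$, and $v)$ follows.
\end{proof}

The next lemma exchanges the size of the damping for time. Fix $\lambda > 0$ and denote by $\cS_\infty$ the strong closure of $\{V_a(T); \ T > 0, \ a \in \cA_T, \ a \le \lambda\}$. This set is stable under products.

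\begin{lemma}\label{lem-small}
The set $\cS_\infty$ contains $U(t)$ for all $t \in \mR$, and $\cS_T$ for all $T > 0$.
\end{lemma}

\begin{proof}
The group $U$ has pure point spectrum. By Dirichlet's approximation theorem, there are $t_n > 1$ with $t_{n+1} \ge t_n + 1$ such that $U(t_n) \to I$ strongly. Hence $U(t) = \lim U(t + t_n) \in \cS_\infty$.

Let $\beta \in C^\infty_c(\omega)$, $\beta \ge 0$, and let $\varrho_\delta \in C^\infty_c(- \delta, \delta)$ be a probability density, $\delta < 1/2$. Apply \eqref{impulse} with $\varrho = m^{-1} \sum_{i=n}^{n + m - 1} \varrho_\delta(\cdot - t_i)$ and $T = t_{n + m}$, where $m = m(\delta)$ is so large that $\varrho \beta \le \lambda$. Letting $n \to + \infty$ and then $\delta \to 0$, we obtain $e^{- \beta \Pi} \in \cS_\infty$. Finally, any $a \in \cA_T$ is a uniform limit of dampings which are piecewise constant in time. By Trotter's formula, $V_a(T)$ is thus a strong limit of products of operators $U(t)$ and $e^{- \beta \Pi}$.
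\end{proof}

We now turn to very large dampings. For a measurable $E \subset \Omega$, set
$$
\cV_E = \big\{ w \in H^1_0(\Omega) ; \ w = 0 \mbox{ a.e. in } E \big\}.
$$

\begin{lemma}\label{lem-freeze}
Let $E_j \subset \omega$ be measurable. Let $\cV$ be a closed subspace of $H^1_0(\Omega)$, dense in $L^2(\Omega)$, which contains all the $\cV_{E_j}$. Let $\mu \ge 0$ be a function such that $\int \mu w^2 \le C \int |\nabla w|^2$ on $\cV$. Assume that, for every $\varphi$ in a dense subset of $\cV$, there exist $\varphi_j \in \cV_{E_j}$ converging weakly to $\varphi$ in $H^1_0(\Omega)$ such that
\be\label{corrector}
\int_\Omega \nabla w_j \cdot \nabla \varphi_j \to \int_\Omega \nabla w \cdot \nabla \varphi + \mu w \varphi
\ee
along any subsequence for which $w_j \in \cV_{E_j}$ converges weakly to $w$ in $H^1_0(\Omega)$.

Let $a \in \cA_T$. For $(u_0, u_1) \in X$, let $w \in C([0, T]; \cV) \cap C^1([0, T]; L^2(\Omega))$ be determined by $w(0) = 0$ and, for all $\varphi \in \cV$ and $t \in [0, T]$,
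\be\label{weak}
\int_\Omega \big(\partial_t w(t) - u_1 \big) \varphi + \int_0^t \int_\Omega \nabla (u_0 + w) \cdot \nabla \varphi + \mu w \varphi + a \partial_t w \, \varphi = 0.
\ee
Then the operator $(u_0, u_1) \mapsto \big(u_0 + w(T), \partial_t w(T) \big)$ belongs to $\cW_T$.
\end{lemma}

\begin{proof}
After subtraction of the stationary solution, \eqref{weak} is a standard variational wave equation. It is well-posed, and uniqueness holds in $L^\infty(0, T; \cV) \cap W^{1, \infty}(0, T; L^2)$, see \cite[Chapter 3]{LM72}.

Let $u_0 + w_{j, k}$ be the solution of \eqref{Sys} with the damping $a + k \one_{E_j}$. By \eqref{energy}, $w_{j, k}$ is bounded in $C([0, T]; H^1_0) \cap C^1([0, T]; L^2)$, and $\int_{E_j} |w_{j, k}(t)|^2 \le C / k$. It satisfies \eqref{weak} with $\mu = 0$ for all $\varphi \in \cV_{E_j}$. Along a subsequence $k \to + \infty$, we may assume that $w_{j, k}(t) \rightharpoonup w_j(t) \in \cV_{E_j}$ in $H^1_0$ for every $t$, that $\partial_t w_{j, k} \rightharpoonup \partial_t w_j$ weakly star in $L^\infty(0, T; L^2)$, and that $\partial_t w_{j, k}(T) \rightharpoonup p_j$ in $L^2$. The identity passes to the limit for almost every $t$, and for $t = T$ with $p_j$ in place of $\partial_t w(T)$.

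We next take $\varphi_j$ as the test function and extract in the same way as $j \to + \infty$. Since $\varphi_j \to \varphi$ in $L^2$, \eqref{corrector} and dominated convergence show that the limit of $w_j$ solves \eqref{weak}. It is therefore $w$. The identity at $t = T$ and the density of $\cV$ in $L^2$ give $p_j \rightharpoonup \partial_t w(T)$. The extractions can be made for finitely many data at once, and the conclusion follows from Lemma \ref{lem-basic} $iv)$.
\end{proof}

Let $D \subset \Omega$ be open with $|\partial D| = 0$. Then $\cV_D$ is dense in $L^2(\Omega \setminus D)$, and the form $\int |\nabla w|^2$ defines a wave group on $\cV_D \times L^2(\Omega \setminus D) \subset X$. We extend it by the identity on the orthogonal complement, and we denote the result by $H_D(t)$. This is an orthogonal group with pure point spectrum, and $H_\emptyset = U$. It changes neither the displacement nor the velocity in $D$. Equivalently,
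$$
H_D(t) (u_0, u_1) = \big(u_0 + w(t), \partial_t w(t) + \one_D u_1 \big),
$$
where $w(t) \in \cV_D$, $w(0) = 0$, and \eqref{weak} holds with $a = \mu = 0$ for all $\varphi \in \cV_D$.

\begin{lemma}\label{lem-walls}
Let $Q_1, \dots, Q_m \subset \omega$ be disjoint boxes with union $D$, and let $V_i \in \cW_T(Q_i)$. View $X(Q_i)$ as a subspace of $X$ by extension by zero. The operator which equals $V_i$ on each $X(Q_i)$, and $H_D(T)$ on the orthogonal complement of their sum, belongs to $\cW_T$.
\end{lemma}

\begin{proof}
Since $\cW_T$ is weakly closed, we may assume that $V_i$ is the evolution operator in $Q_i$ of some $a_i \in C^\infty_c((0, T) \times Q_i)$, $a_i \ge 0$. Apply Lemma \ref{lem-freeze} with $a = \sum_i a_i$, $\mu = 0$,
$$
E_j = \bigcup_i \big\{ x \in Q_i ; \ \operatorname{dist}(x, \partial Q_i) < 1/j \big\}, \qquad \cV = \cV_D \oplus \bigoplus_i H^1_0(Q_i).
$$
The spaces $\cV_{E_j}$ increase and their union is dense in $\cV$, so one can take $\varphi_j = \varphi$ for large $j$. In \eqref{weak}, the component of $u_0$ orthogonal to $\cV$ plays no role, and the equation splits along the above orthogonal sum.
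\end{proof}

\begin{lemma}\label{lem-cont}
Let $D_j, D \subset \Omega$ be open sets whose boundaries have measure zero. Assume that $\one_{D_j} \to \one_D$ a.e., and that every $\varphi$ in a dense subset of $\cV_D$ belongs to $\cV_{D_j}$ for large $j$. If $0 \le t_j \to t$, then $H_{D_j}(t_j) \to H_D(t)$ strongly.
\end{lemma}

\begin{proof}
Extract limits of the corresponding $w_j$ and $\partial_t w_j(t_j)$ as in the proof of Lemma \ref{lem-freeze}. These limits vanish on $D$, and \eqref{weak} passes to the limit for a dense set of $\varphi \in \cV_D$. By uniqueness, $H_{D_j}(t_j) \to H_D(t)$ weakly. The convergence is strong since these operators are orthogonal.
\end{proof}

\section{Operations on the velocity in several dimensions}\label{sect-vel}

In this section, $d \ge 2$. We first show that dampings can imitate a positive potential. The test functions below are those of \cite{CM82}.

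\begin{lemma}\label{lem-spring}
Let $Q$ be a box and let $\mu \in C(Q)$ satisfy $0 < \mu \le C \operatorname{dist}(\cdot, \partial Q)^{-2}$. Let $B = - \Delta + \mu$, with form domain $H^1_0(Q)$. For $T > 0$, the operator $M_\mu(T)(u_0, u_1) = \big(u_0 + w(T), \partial_t w(T) \big)$, where
\be\label{spring}
w(t) = B^{-1/2} \sin(t B^{1/2}) u_1 + \big(I - \cos (t B^{1/2}) \big) B^{-1} \Delta u_0,
\ee
belongs to $\cW_T(Q)$.
\end{lemma}

\begin{proof}
We apply Lemma \ref{lem-freeze} with $\cV = H^1_0(Q)$ and $a = 0$. The bound on $\int \mu w^2$ is Hardy's inequality. Consider the closed cubes $C_i \subset Q$ of a grid of mesh $2 \eps$. Let $x_i$ be their centers and $B_i = B(x_i, \eps)$. Since $d \ge 2$, the capacity of $\overline B(x_i, r)$ relative to $B_i$ takes every positive value as $r$ runs over $(0, \eps)$. Choose $r_i$ for which it equals $\mu(x_i) |C_i|$, and set $E_\eps = \bigcup_i \overline B(x_i, r_i)$.

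Let $\theta_\eps$ be the continuous function which equals $0$ on $E_\eps$, equals $1$ outside the $B_i$, and is harmonic in between. Then
$$
\int_{B_i} |\nabla \theta_\eps|^2 = \int_{\partial B_i} \partial_\nu \theta_\eps = \mu(x_i) |C_i|.
$$
By Poincar\'e's inequality in each $B_i$, $\theta_\eps \rightharpoonup 1$ in $H^1_{loc}(Q)$. For $\varphi \in C^\infty_c(Q)$ and $w_\eps \in \cV_{E_\eps}$ with $w_\eps \rightharpoonup w$, write
$$
\int \nabla w_\eps \cdot \nabla (\theta_\eps \varphi) = \int \theta_\eps \nabla w_\eps \cdot \nabla \varphi - \int w_\eps \nabla \theta_\eps \cdot \nabla \varphi + \int \nabla \theta_\eps \cdot \nabla g_\eps, \qquad g_\eps = \varphi w_\eps.
$$
The first term tends to $\int \nabla w \cdot \nabla \varphi$ and the second one to $0$. By Green's formula, the third one equals $\sum_i \mu(x_i) |C_i| m_i$, where $m_i$ is the mean of $g_\eps$ on $\partial B_i$. By the trace and Poincar\'e inequalities, $m_i$ differs from the mean of $g_\eps$ on $C_i$ by at most $C \eps^{1 - d/2} \| \nabla g_\eps \|_{L^2(C_i)}$. The third term is thus $\sum_i \mu(x_i) \int_{C_i} g_\eps + O(\eps)$, which tends to $\int \mu w \varphi$. This is \eqref{corrector}, with the test functions $\theta_\eps \varphi$.
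\end{proof}

\begin{definition}
Let $D$ be a finite union of disjoint boxes contained in $\omega$. For $N \in \cO(L^2(D))$, let $\widehat N \in \cO(X)$ be the operator which applies $N$ to the velocity in $D$ and changes nothing else. We say that $N$ is feasible in time $T$ if $H_D(T) \widehat N \in \cW_T$. For a box $Q$, we say that $N \in \cO(L^2(Q))$ is feasible inside $Q$ in time $T$ if $\widehat N \in \cW_T(Q)$.
\end{definition}

The second notion is the case $\Omega = \omega = D = Q$ of the first one. The group $H_D$ commutes with $\widehat N$, and it depends on $D$ only up to null sets. Hence products of feasible operators are feasible, and the times add. By Lemma \ref{lem-walls}, operators which are feasible in time $T$ inside disjoint boxes have a direct sum which is feasible in time $T$.

\begin{lemma}\label{lem-mirror}
Let $Q$ be a box. The identity is feasible inside $Q$ in every time $T > 0$. If $Q = (0, h) \times Q'$, the symmetry $v \mapsto v(h - x_1, x')$ is feasible inside $Q$ in time $h$.
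\end{lemma}

\begin{proof}
If $\Delta u_0 \in L^2(Q)$, then \eqref{spring} gives $\| M_\mu(T) (u_0, 0) - (u_0, 0) \| \le C \| B^{-1/2} \Delta u_0 \|_{L^2}$. By density, $M_\mu(T)(u_0, 0) \to (u_0, 0)$ for all $u_0 \in H^1_0(Q)$ as $\inf \mu \to + \infty$. Suppose in addition that $\cos(T B^{1/2})$ converges strongly to an orthogonal operator $N$. Since $M_\mu(T)$ is a contraction, we then have $M_\mu(T) (0, u_1) \to (0, N u_1)$, and $N$ is feasible inside $Q$ in time $T$.

For the identity, take $\mu = (2 \pi k / T)^2$, where the integer $k$ tends to $+ \infty$.

For the symmetry, we may assume by scaling that $h = \pi$. Take $\mu = \nu (\nu - 1) / \sin^2 x_1$, where $\nu$ is a large even integer. The operator $- \partial_1^2 + \mu$ on $(0, \pi)$ has the complete system of eigenfunctions $\sin^\nu (x_1) \, C^{\nu}_j(\cos x_1)$, $j \ge 0$, where the $C^\nu_j$ are the Gegenbauer polynomials. The $j$-th one has the eigenvalue $(\nu + j)^2$ and the parity $(-1)^j$ under $x_1 \mapsto \pi - x_1$. If $\sigma$ is a Dirichlet eigenvalue of $Q'$, then
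$$
\Big| \cos \Big(\pi \sqrt{(\nu + j)^2 + \sigma} \Big) - (-1)^j \Big| \le \frac{\pi \sigma}{2 \nu} \quad \mbox{ for all } j \ge 0.
$$
Thus $\cos(\pi B^{1/2})$ converges strongly to the symmetry as $\nu \to + \infty$.
\end{proof}

In particular, an operator which is feasible in some time is feasible in every larger time. The next lemma reaches all orthogonal operators, but with no control of the time.

\begin{lemma}\label{lem-slow}
Let $Q$ be a box, $N \in \cO(L^2(Q))$, and $\eps > 0$. Let $Y \subset L^2(Q)$ be a finite dimensional subspace. There exist $T > 0$ and $V \in \cW_T(Q)$ such that $\| V(0, v) - (0, N v) \| \le \eps \| v \|_{L^2}$ for all $v \in Y$.
\end{lemma}

\begin{proof}
The set $\Gamma$ of those $N$ which have this property for all $Y$ and $\eps$ is strongly closed in $\cO(L^2(Q))$ and stable under products. Denote by $J_\varphi = I - 2 \| \varphi \|^{-2} \langle \cdot, \varphi \rangle \varphi$ the reflection associated with a vector $\varphi \neq 0$. An orthogonal operator agrees on any finite dimensional space with a product of reflections. It thus suffices to show that $\Gamma$ contains every $J_\varphi$.

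Assume first that $\varphi = e_1 g$, where $e_1 > 0$ is the first Dirichlet eigenfunction of $Q$, and $g$ is smooth, positive, and equal to $1$ near $\partial Q$. Then $q = \Delta \varphi / \varphi$ is bounded and continuous. Being positive, $\varphi$ is the ground state of $- \Delta + q$. The eigenvalues of this operator therefore satisfy $0 = \sigma_0 < \sigma_1 \le \sigma_2 \le \cdots$.

For a finite family of rational numbers $r_j$, the function $k \mapsto \sqrt k - \sum_{j \ge 1} r_j \sqrt{k + \sigma_j}$ is analytic on $(0, + \infty)$. It is not identically zero, since its derivative blows up at $0$. We can thus pick $k > \| q \|_{L^\infty}$ which is a zero of none of these countably many functions. By Kronecker's theorem, there are $T_n > 0$ such that, modulo $2 \pi$,
$$
T_n \sqrt k \to \pi \quad \mbox{ and } \quad T_n \sqrt{k + \sigma_j} \to 0 \ \mbox{ for each } j \ge 1.
$$
Then $M_{q + k}(T_n) (0, v) \to (0, J_\varphi v)$ for every $v$, and $J_\varphi \in \Gamma$ by Lemma \ref{lem-spring}.

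The functions $e_1 g$ are dense among the non-negative functions of $L^2(Q)$. Hence $J_\varphi \in \Gamma$ whenever $\varphi$ has a constant sign. If $\varphi$ changes sign, then $J_{\varphi^-} |\varphi| = \varphi$, and so $J_\varphi = J_{\varphi^-} J_{|\varphi|} J_{\varphi^-} \in \Gamma$.
\end{proof}

To obtain a uniform time, we perform this slow operation simultaneously in many small copies of the box.

\begin{proposition}\label{pro-box}
Let $Q$ be a box whose sides have length at most $h$. Every $N \in \cO(L^2(Q))$ is feasible inside $Q$ in time $8 d h$.
\end{proposition}

\begin{proof}
Divide each side of $Q$ into $m$ equal parts, and let $Y_m$ be the space of functions which are constant on each of the $m^d$ resulting cells. Every permutation of these cells is a product of at most $(2d - 1) m$ rounds, a round being a set of disjoint transpositions of adjacent cells. Indeed, $m$ rounds suffice for a path with $m$ vertices, and $2 r_1 + r_2$ rounds suffice for the product of two graphs which need $r_1$ and $r_2$ rounds \cite{ACG94}. Apply Lemma \ref{lem-mirror} to the pairs of cells which are exchanged and to the idle cells. We find that each round agrees on $Y_m$ with an operator which is feasible inside $Q$ in time $2 h / m$. Hence each permutation agrees on $Y_m$ with an operator which is feasible inside $Q$ in time $(4d - 2) h$, whatever $m$ is.

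Let $N \in \cO(L^2(Q))$ preserve $Y_m$, and let $\eps > 0$. Take $T$ and $V$ from Lemma \ref{lem-slow} with $Y = Y_m$. For $n \ge 1$, consider the permutation of the $(mn)^d$ cells given in each coordinate by
$$
i n + j \mapsto j m + i, \qquad 0 \le i < m, \quad 0 \le j < n.
$$
Let $S$ and $S'$ be feasible operators which agree on $Y_{mn}$ with this permutation and with its inverse. Divide $Q$ into $n^d$ blocks homothetic to $Q$. For $v \in Y_m$, the restriction of $S v$ to each block is a rescaled copy of $v$.

By the scaling $(u, v) \mapsto \big(n^{-1} u(n \, \cdot), v(n \, \cdot) \big)$ and Lemma \ref{lem-walls}, there is $V_n \in \cW_{T/n}(Q)$ which acts as a copy of $V$ in each block, and as the identity on the orthogonal complement. Summing the squares of the errors over the blocks, we get
$$
\| V_n (0, S v) - (0, S N v) \| \le \eps \| v \|_{L^2} \quad \mbox{ for } v \in Y_m.
$$
Let $u_n$ be the projection of $u \in H^1_0(Q)$ onto the sum of the spaces $H^1_0$ of the blocks. If $\Delta u \in L^2(Q)$, Poincar\'e's inequality gives $\| \nabla u_n \|_{L^2}^2 = - \int u_n \Delta u \le C n^{-1} \| \Delta u \|_{L^2} \| \nabla u_n \|_{L^2}$. By density, $V_n (u, 0) \to (u, 0)$ for all $u \in H^1_0(Q)$. It follows that
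$$
\limsup_{n \to + \infty} \big\| \widehat{S'} V_n \widehat S (u, v) - (u, N v) \big\| \le \eps \| v \|_{L^2} \quad \mbox{ for } u \in H^1_0(Q), \ v \in Y_m.
$$
The total time is $(8d - 4) h + T / n$, so that $\widehat{S'} V_n \widehat S \in \cW_{8dh}(Q)$ for large $n$.

Finally, let $N$ be arbitrary and let $v_1, \dots, v_k$ be orthonormal. For large $m$, the families $(v_i)$ and $(N v_i)$ are close to two orthonormal families of $Y_m$. Some orthogonal operator preserving $Y_m$ maps the first one to the second one. Since $\cW_{8dh}(Q)$ is closed and consists of contractions, it contains $\widehat N$.
\end{proof}

\begin{proposition}\label{pro-tree}
Let $D$ be a finite union of open cubes of a grid of mesh $\ell$, whose closures lie in $\omega$. Assume that each of them is joined to a fixed one $Q_0$ by at most $L$ steps between cubes of $D$ sharing a face. Every $N \in \cO(L^2(D))$ is feasible in time $16 d \ell (4 d L + 1)$.
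\end{proposition}

\begin{proof}
Call a stage any direct sum of orthogonal operators acting on single cubes and on disjoint pairs of adjacent cubes. By Proposition \ref{pro-box}, a stage and its inverse are feasible in time $16 d \ell$. By density, we may assume that $N$ is the identity on the orthogonal complement of a finite dimensional space $Y$.

Give each cube at distance $k \ge 1$ from $Q_0$ an adjacent parent at distance $k - 1$. For $k = L, \dots, 1$ successively, and for each of the $2d$ directions, consider the cubes at distance $k$ whose parent lies in that direction. They form disjoint pairs with their parents. On each pair, choose an orthogonal operator which sends the restrictions of the current image of $Y$ into the space $L^2$ of the parent. The product $G$ of these $2 d L$ stages maps $Y$ into $L^2(Q_0)$. Thus $G N G^{-1}$ is a stage, and $N = G^{-1} (G N G^{-1}) G$.
\end{proof}

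\section{Reachable states in several dimensions}\label{sect-high}

In this section, we prove Theorem \ref{thm1} and then Theorem \ref{thm2}. Strong limits of contractions are contractions, so only one inclusion is at stake. The following lemma reduces it to orthogonal operators.

\begin{lemma}\label{lem-dil}
Let $M$ be a contraction of $X$ and let $F \subset X$ be a finite dimensional subspace. There exist $G_1, G_2 \in \cO(X)$ such that $G_2 P_\omega G_1 = M$ on $F$.
\end{lemma}

\begin{proof}
Set $M' = (I - M^* M)^{1/2}$. The orthogonal projection $P_\omega$ has infinite dimensional range and kernel. Choose isometries $i_1$ from $M F$ into the range and $i_2$ from $M' F$ into the kernel. Then $i_1 M + i_2 M'$ is an isometry on $F$. Extend it to $G_1$, and extend $i_1^{-1}$ to $G_2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm1}}

Let $\cN$ consist of $0$ and of the $z \in X \setminus \{0\}$ whose reflection $J_z$ belongs to $\cS_\infty$. This set is closed and stable under multiplication by scalars. Since $G J_z G^{-1} = J_{Gz}$ for $G \in \cO(X)$, it is invariant under $U(t)$, $t \in \mR$, and under the reflections associated with its elements. We claim that $\cN = X$.

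Fix a cube $Q \subset \omega$ and let $N \in \cO(L^2(Q))$. By Proposition \ref{pro-box} and Lemmas \ref{lem-basic} and \ref{lem-small}, $H_Q(t) \widehat N \in \cS_\infty$ for all large $t$. Since $H_Q(t_n) \to I$ strongly for some $t_n \to + \infty$, we get $\widehat N \in \cS_\infty$. Hence $\cN$ contains $Y_0 = \{0\} \times L^2(Q)$. By Zorn's lemma, there is a maximal linear subspace $Y$ with $Y_0 \subset Y \subset \cN$. It is closed. Let us show that
\be\label{dicho}
\cN \subset Y \cup Y^\perp.
\ee
Otherwise, $\cN$ contains some $z = (\cos \theta_0) y_0 + (\sin \theta_0) e$, where $y_0 \in Y$ and $e \in Y^\perp$ are unit vectors and $\sin 2 \theta_0 \neq 0$. Let $\Theta$ be the set of $\theta \in \mR$ such that $(\cos \theta) y + (\sin \theta) e \in \cN$ for some unit vector $y \in Y$. This then holds for all unit vectors $y \in Y$, because $J_{y - y'}$ exchanges $y$ and $y'$ and fixes $e$.

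For a unit vector $y \in Y$, we have $J_z y \in \cN$ and $\langle J_z y, e \rangle = - \sin(2 \theta_0) \langle y, y_0 \rangle$. Since $\dim Y \ge 2$, $\Theta$ contains an interval around $0$. Moreover, the reflection associated with $(\cos \theta) y + (\sin \theta) e$ maps $-y$ to $(\cos 2 \theta) y + (\sin 2 \theta) e$, so that $2 \Theta \subset \Theta$. Thus $\Theta = \mR$ and $Y \oplus \mR e \subset \cN$, which contradicts the maximality of $Y$.

For $y \in Y_0 \setminus \{0\}$, the curve $U(t) y$ is continuous, does not vanish, and lies in $\cN$. By \eqref{dicho}, it stays in $Y$. Therefore, if $z \in Y^\perp$, the velocity of $U(t) z$ vanishes on $\mR \times Q$. Taking time averages against $\cos (\kappa t)$ and $\sin (\kappa t)$, $\kappa > 0$, we find that the projections of both components of $z$ on each Dirichlet eigenspace vanish on $Q$. Eigenfunctions are analytic and $\Omega$ is connected, so $z = 0$. The claim is proved.

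It follows that $\cO(X) \subset \cS_\infty$. We also have $P_\omega = \big(P_\omega U(1) \big) U(-1) \in \cS_\infty$. The conclusion follows from Lemma \ref{lem-dil}. \qed

\begin{remark}\rm
For periodic dampings on a string, the convergence of solutions to undamped waves is studied in \cite{PS}. Nothing of this kind holds for general dampings when $d \ge 2$. Let $0 < r < \| z_0 \|$ and let $(y_n)$ be dense in the sphere of radius $r$. Applying Theorem \ref{thm1} repeatedly, with $\lambda = 1/n$, one can bring the solution within $1/n$ of $y_n$ while keeping its norm above $r$. The resulting damping is smooth and tends to $0$ uniformly, and the limit points of $V_a(t) z_0$ fill the whole sphere.
\end{remark}

\subsection{Proof of Theorem \ref{thm2}}

The main point is to convert the whole state into a velocity supported in $\omega$, in a fixed time and without loss.

\begin{lemma}\label{lem-absorb}
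Under the assumptions of Theorem \ref{thm2}, there exist $T_1, T_2 > 0$ with the following property. For every finite dimensional $F \subset X$ and every $\eps > 0$, there are a finite union $D \subset \omega$ of disjoint cubes and an orthogonal $W \in \cW_{T_2}$ such that every $N \in \cO(L^2(D))$ is feasible in time $T_1$, and
$$
\| P_D W z \| \le \eps \| z \| \quad \mbox{ for } z \in F.
$$
\end{lemma}

\begin{proof}
There are three steps.

\medskip
$\bullet$ Step 1: Choice of the times and of a control. Fix $x_0 \in \omega$. Since $\omega$ is a bounded Lipschitz domain, each of its points is joined to $x_0$ by a polygonal path in $\omega$ of length less than some fixed $L_0$. For small $\ell$, consider the cubes of the grid $\ell \mZ^d$ whose closures lie in $\omega$, and choose one whose closure contains $x_0$. Let $D_\ell$ be the union of those which can be joined to it by at most $d L_0 / \ell$ steps through faces. Following the polygonal paths, one sees that $\one_{D_\ell} \to \one_\omega$ a.e. as $\ell \to 0$ along a sequence. By Proposition \ref{pro-tree}, every $N \in \cO(L^2(D_\ell))$ is feasible in a time $T_1$ independent of $\ell$.

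Set $S(t) = V_{\one_\omega}(t)$. Inequality \eqref{obs} has two classical consequences. First, $\| S(t) \| \to 0$ as $t \to + \infty$ \cite{Haraux89}. Second, any $z \in X$ is driven to $0$ in time $T_0$ by a force $g \in L^2((0, T_0) \times \omega)$, linear in $z$, with $\| g \|_{L^2} \le C_0 \| z \|$ \cite{Lions88}. Adding $\one_\omega \partial_t u$ to $g$, we get the same statement for the equation with the damping $\one_\omega$. We can increase $T_0$ without changing $C_0$. We may therefore assume that $\| S(T_0) \| \le 1/2$ and $C_0 \| S(T_0) \| \le 1/2$. Set $T_2 = 2 T_0 + T_1 + 1$.

Apply the second fact to $H_\omega(T_1) S(T_0) z$ and approximate the control. We obtain a linear map $F \ni z \mapsto g_z \in C([0, T_0]; L^2(\omega))$ such that $\| g_z \|_{L^2} \le \| z \|$ and
\be\label{control}
\Big\| S(T_0) H_\omega(T_1) S(T_0) z + \int_0^{T_0} S(T_0 - t) \big(0, g_z(t) \big) \, dt \Big\| \le \frac{\eps}{3} \| z \|.
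\ee

\medskip
$\bullet$ Step 2: An orthogonal scheme with a memory. Let $n \ge 1$, $\tau = T_0 / n$, $c = e^{- \tau}$, $s = (1 - c^2)^{1/2}$, and $D = D_\ell$. Let $\cP \subset L^2(\Omega)$ be the space of functions which are constant on each cube of $D$ and vanish elsewhere. Let $\mE$ be the orthogonal projection onto $\cP$, and set $\cH = \cP^{2n}$.

For $1 \le i \le 2n$, define $G_i \in \cO(X \oplus \cH)$ as follows. Given $(z, h)$, first replace $z$ by $(u, v) = H_D(8 d \ell) U(\tau) z$. Then perform the rotation
\be\label{rotation}
(\mE v, h_i) \mapsto (c \, \mE v + s h_i, \ - s \, \mE v + c h_i),
\ee
leaving $u$, $v - \mE v$, and the other $h_j$ unchanged. Set
$$
G = G_{2n} \cdots G_{n+1} \, \big(H_D(T_1) \oplus N_0 \big) \, G_n \cdots G_1,
$$
where $N_0 \in \cO(\cH)$ is to be chosen.

As $\ell \to 0$, we have $\mE \to \one_\omega$ strongly. Since $\cV_\omega \subset \cV_D$, Lemma \ref{lem-cont} gives $H_D(8 d \ell) \to I$ and $H_D(T_1) \to H_\omega(T_1)$. In this limit, the action of $G_i$ on the first component becomes
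$$
z \mapsto e^{- \tau \one_\omega \Pi} U(\tau) z + (0, s h_i).
$$
By Trotter's formula, $\big(e^{- \tau \one_\omega \Pi} U(\tau) \big)^i - S(i \tau) \to 0$ strongly as $n \to + \infty$, uniformly in $0 \le i \le n$. In the rest of the proof, we take $n$ large and then $\ell$ small, with $16 d n \ell < 1$. All limits are uniform on the unit sphere of $F$.

Write $G_n \cdots G_1 (z, 0) = \big(z', h(z), 0 \big)$, with $h(z) \in \cP^n$. The vector $z'$ is close to $S(T_0) z$ and the norm is conserved. Hence $\| h(z) \|^2 \ge \frac23 \| z \|^2$. Set
$$
k(z) = \big( \tau s^{-1} \mE g_z(i \tau) \big)_{1 \le i \le n} \in \cP^n.
$$
Since $\tau / s^2 \to 1/2$, we have $\| k(z) \|^2 \le \frac23 \| z \|^2$. Thus $k(z) = K h(z)$ for $z \in F$, where $K$ is a contraction of $\cP^n$. Choose for $N_0$ an orthogonal extension of the isometry
$$
(h, 0) \mapsto \big( (I - K^* K)^{1/2} h, K h \big).
$$
With this choice, $G_{n + i}$ adds the term $(0, \tau \mE g_z(i \tau))$ to the first component. The first component of $G(z, 0)$ therefore approximates the vector in \eqref{control}, and its norm is at most $\frac23 \eps \| z \|$.

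\medskip
$\bullet$ Step 3: Storage of the memory in $D$. Now $n$ and $\ell$ are fixed. For small $r$, let $E_r$ be the union of the cubes of side $r$ concentric with the cubes of $D$. The space $\cH$ has a natural orthonormal basis $e_{i, Q}$, indexed by $1 \le i \le 2n$ and by the cubes $Q$ of $D$. Choose an isometry $\iota_r: \cH \to L^2(E_r)$ with $\iota_r e_{i, Q} \in L^2(Q \cap E_r)$, and set $I_r(z, h) = z + (0, \iota_r h)$. We replace each factor of $G$ by an orthogonal operator on $X$.

\begin{itemize}
\item The factor $U(\tau)$ is replaced by $H_{E_r}(\tau)$, which lies in $\cW_\tau$ by Lemma \ref{lem-mirror}. It fixes $(0, \iota_r h)$. Since $d \ge 2$, the functions vanishing near a given finite set are dense in $H^1_0(\Omega)$. By Lemma \ref{lem-cont}, $H_{E_r}(\tau) \to U(\tau)$ strongly as $r \to 0$.

\item The factor $H_D(8 d \ell)$, followed by \eqref{rotation}, is replaced by $H_D(8 d \ell) \widehat N$. In each cube $Q$, $N$ is the same rotation, performed in the plane spanned by the normalized indicator function of $Q \setminus E_r$ and by $\iota_r e_{i, Q}$. This operator lies in $\cW_{8 d \ell}$ by Proposition \ref{pro-box}.

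\item The factor $H_D(T_1) \oplus N_0$ is replaced by $H_D(T_1) \widehat N \in \cW_{T_1}$. Here $N$ equals $\iota_r N_0 \iota_r^{-1}$ on $\iota_r \cH$ and the identity on its orthogonal complement.
\end{itemize}

For each fixed $v \in L^2(\Omega)$, we have $\one_{E_r} v \to 0$. Each factor $A$ and its replacement $A_r$ thus satisfy $A_r I_r (z, h) - I_r A (z, h) \to 0$ as $r \to 0$, for all $(z, h)$. Hence the product $W_r$ of the replacements satisfies $W_r z - I_r G(z, 0) \to 0$. Since $P_D (0, \iota_r h) = 0$, we obtain $\| P_D W_r z \| \le \eps \| z \|$ on $F$ for small $r$.

The total time is $2 T_0 + T_1 + 16 d n \ell < T_2$. We complete it with a last factor $H_D(t) \in \cW_t$, which commutes with $P_D$.
\end{proof}

We can now prove Theorem \ref{thm2}. Let $G \in \cO(X)$ and let $F_0 \subset X$ be finite dimensional. Apply Lemma \ref{lem-absorb} to $F = F_0 + R G F_0$, with $\eps < 1/2$. For $z \in F_0$, let $p(z)$ and $q(z)$ be the restrictions to $D$ of the velocities of $W z$ and $W R G z$. By the polar decomposition, $p$ and $q$ are within $\eps$ of isometries from $F_0$ into $L^2(D)$. There is thus $N \in \cO(L^2(D))$ with $\| N p + q \| \le 2 \eps$. By Lemma \ref{lem-basic},
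$$
V = (R W^{-1} R) \, H_D(T_1) \widehat N \, W \in \cW_{T_3}, \qquad T_3 = T_1 + 2 T_2.
$$
Up to errors of order $\eps \| z \|$, the three factors map $z \in F_0$ successively to $(0, p(z))$, $(0, - q(z))$, and $G z$. Hence $G \in \cW_{T_3}$, and so $G \in \cS_{T_3}$. By Lemma \ref{lem-dil} and Lemma \ref{lem-basic} $v)$, every contraction belongs to $\cS_{T_*}$, where $T_* = 2 T_3$. For $T > T_*$, it suffices to compose with $U(T - T_*)$. \qed

\begin{remark}\rm
Theorem \ref{thm2} needs a geometric assumption. Suppose that $\partial \Omega$ is smooth and that a ray with transversal reflections avoids $\overline \omega$ during $[0, T]$. A Gaussian beam \cite{Ralston82} supported near this ray is an approximate solution of \eqref{Sys}, with an error independent of $a$. This gives a single $z \neq 0$ such that $\| V_a(T) z \| \ge \| z \| / 2$ for all $a \in \cA_T$.
\end{remark}

\section{Reachable states in one dimension}\label{sect-one}

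This section contains the proof of Theorem \ref{thm3}. With the notation \eqref{def-f}, and with $a$ extended as an even function on $\mT$, the system satisfied by the Riemann invariants (see \cite{CN22}) reads
$$
\partial_t f - \partial_x f = - \tfrac12 a(t, x) \big( f(t, x) - f(t, -x) \big) \quad \mbox{ in } \mR_+ \times \mT.
$$
In particular, $U(t)$ is a rotation of $\mT$ and $U(2) = I$. Set $g(t, y) = f(t, y - t)$ and $\alpha(t, y) = a(t, y - t) / 2$. Then
\be\label{duhamel}
g(t, y) = e^{- \int_0^t \alpha(\tau, y) \, d \tau} g(0, y) + \int_0^t e^{- \int_s^t \alpha(\tau, y) \, d \tau} \alpha(s, y) \, g(s, 2s - y) \, ds.
\ee
Iterating \eqref{duhamel} shows that $V_a(t)$ preserves non-negativity. It also preserves the constants and the integral. Thus $V_a(t)$ is doubly stochastic, and so is every strong limit of such operators. We prove the converse in three steps.

\medskip
$\bullet$ Step 1: Permutations in an interval. Choose a power of two $K \ge 2$ and an integer $j$ such that $Q = \big(j/K, (j+1)/K \big) \subset \omega$. Place walls at the two ends of $Q$ and at finitely many points of $Q$. Apply Lemma \ref{lem-walls} with the undamped group in each subinterval of $Q$. The resulting motion solves the wave equation between the walls, with $\partial_t u = 0$, i.e., $\rho = \xi$, at the walls. The values of $\rho$ thus travel to the left, those of $\xi$ travel to the right, and they bounce unchanged at the walls and at $0$ and $1$. The corresponding operator at time $t$ is orthogonal, so it belongs to $\cS_t$.

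Cut $(0, 1)$ into cells of length $h = 1/(Km)$, and consider data for which $\rho$ and $\xi$ are constant on each cell. List their $2m$ values in $Q$ in the order
$$
\rho_1, \ \xi_1, \ \rho_2, \ \xi_2, \ \dots, \ \rho_m, \ \xi_m.
$$
With walls at all the nodes of $\overline Q$, the motion during a time $h$ exchanges $\rho_i$ and $\xi_i$. An additional wall at the middle of a cell leaves that cell unchanged. Hence any set of exchanges $\rho_i \leftrightarrow \xi_i$ is realized in time $h$. Next, remove the walls at some interior nodes during a time $h$, and then restore all of them during a time $h$. This realizes the exchanges $\xi_i \leftrightarrow \rho_{i+1}$ at the selected nodes, and nothing else in $Q$.

By the odd-even transposition sort (see \cite{ACG94}), $2m$ alternating rounds of these two kinds produce any permutation of the list. This takes a time at most $4 m h = 4 / K$. In the same way, if $Q$ is divided into blocks of $q$ cells, arbitrary permutations within the blocks take a time at most $4 q h$.

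Outside $Q$, the motion has the period $T_1 = 2 \, (K!)$, which is a multiple of $h$ and is at least $4/K$. We call a session any operation of total duration $T_1$ made of the above moves and of applications of $P_Q$. A session belongs to $\cS_{T_1}$, by Lemma \ref{lem-basic}, and it leaves the values outside $Q$ unchanged.

\medskip
$\bullet$ Step 2: Permutations and averages on $\mT$. Let $I_i = \big(i / K, (i + 1) / K \big) \subset \mT$ for $i \in \mZ / 2K \mZ$. A session acts on $I_{-j-1} \cup I_j$. Inserting it between $U(t)$ and $U(2 - t)$, for a suitable multiple $t \in [0, 2)$ of $1/K$, we can act in time $T_1 + 2$ on any pair $I_i \cup I_{i + 2j + 1}$. Since $2j + 1$ is invertible modulo $2K$, the $2K$ arcs can be listed so that any two consecutive ones form such a pair.

Every permutation of the cells of $\mT$ is then realized by at most $4 K^2$ sessions. Indeed, mark the values whose destination is the last arc. Go through the list, each time moving all the marked values of the current pair into its second arc. After this sweep the last arc has the right content, and the last session can put it in the right order. One then repeats with the remaining arcs.

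Let $q = 2^k$ divide $m$, and divide $\mT$ into groups of $q$ consecutive cells. The operator $P_Q$ replaces $\rho_i$ and $\xi_i$ by their mean. The mean of $2^k$ numbers is obtained by $k$ rounds of pairwise means. Hence $k$ applications of $P_Q$, together with $k + 1$ permutations within the blocks, replace each value in $I_{-j-1} \cup I_j$ by the mean of its group. This fits in one session if $4 q (k + 1) h \le T_1$. In that case, all the groups of $\mT$ are averaged by $2K$ sessions. Set
$$
T_* = (4 K^2 + 2K)(T_1 + 2).
$$

\medskip
$\bullet$ Step 3: Conclusion. Let $M$ be doubly stochastic, and let $\mE_n$ be the averaging operator on the cells of length $1/(Kn)$. Then $\mE_n M \mE_n \to M$ strongly. On the range of $\mE_n$, this operator is given by a doubly stochastic matrix. By Birkhoff's theorem, it is arbitrarily close to a mean $q^{-1} \sum_{i=1}^q \pi_i$ of permutations of the cells, where $q = 2^k$.

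Divide each cell into $q n'$ equal parts, with $n'$ so large that their length $h$ satisfies $4 q (k+1) h \le T_1$. Move the $r$-th part of each cell $C$ to the $r$-th part of $\pi_i(C)$, where $i \equiv r$ modulo $q$. Then average over the groups of $q$ consecutive parts. By Step 2, with idle sessions if needed, this gives an element of $\cS_{T_*}$ which agrees with $q^{-1} \sum_i \pi_i$ on the range of $\mE_n$. All these operators are contractions, and so $M \in \cS_{T_*}$. For $T > T_*$, apply this to $M U(T_* - T)$.

A sequence of doubly stochastic operators which converges strongly in $L^2$ also converges strongly in $L^p$ for $1 \le p < + \infty$. By Ryff's theorem \cite{Ryff65}, two integrable functions satisfy \eqref{major} if and only if $f_1 = M f_0$ for some doubly stochastic $M$. This proves that \eqref{major} is sufficient. It is necessary by Jensen's inequality and the lower semicontinuity of convex integrals. The last assertion of the theorem follows from Lemma \ref{lem-small}. \qed

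\section{Decay at a prescribed rate}\label{sect-decay}

We finally prove Theorem \ref{thm4}. It suffices to find $T > 0$ such that, for every $\eps > 0$, there is a smooth $a \ge 0$, vanishing for $x \in \Omega \setminus \omega$ and for $t$ near $0$ and $T$, with
\be\label{norm}
\| V_a(T) \| \le \eps.
\ee
Indeed, one then uses on $[(n-1) T, n T]$, $n \ge 1$, the damping associated with $\eps = \phi((n + 1) T)$. In the periodic case, one repeats the damping associated with $\eps = e^{- 2 \gamma T}$.

\subsection{The case $d \ge 2$}

Inequality \eqref{obs} holds by \cite{BLR92}, possibly with a larger $T_0$. Let $b \in C^\infty(\mR^d)$ be non-negative with $\{b > 0\} = \omega'$. By compactness, the integrals of $b$ along the generalized rays of length $T_0$ have a lower bound $\kappa > 0$. We use the high frequency inequality of Lebeau \cite{Lebeau96} (see also \cite[Proposition 16]{Klein} for the case without boundary): for every $k > 0$, there is $C_k$ such that
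$$
\| V_{k b}(T_0) z \|^2 \le 2 e^{- k \kappa} \| z \|^2 + C_k \| z \|_{L^2 \times H^{-1}}^2 \quad \mbox{ for } z \in X.
$$
Fix $k$ large and split $z$ into low and high Dirichlet modes. We find that $V_{kb}(T_0)$ is the sum of a finite rank operator and of an operator of norm at most $\eps / 2$.

Let $\chi \in C^\infty_c(0, T_0 + 2)$ be non-negative and equal to $1$ on $[1, T_0 + 1]$. The operator $W = V_{k \chi b}(T_0 + 2)$ is the product of $V_{kb}(T_0)$ with two contractions, so it has the same decomposition $W = W_1 + W_2$, with $W_1$ of finite rank. By Theorem \ref{thm2}, $0 \in \cS_{T_*}$. There is thus $a \in \cA_{T_*}$ with $\| V_a(T_*) W_1 \| \le \eps / 2$. Then $\| V_a(T_*) W \| \le \eps$, which is \eqref{norm} with $T = T_* + T_0 + 2$. \qed

\subsection{The case $d = 1$}

Let $b \in C^\infty_c(\omega)$ be non-negative and non-zero. Let $\chi \in C^\infty_c(0, 4)$ be non-negative and equal to $1$ on $[1, 3]$. Set $W = V_{k \chi b}(4)$, and write $W = W_2 + W_1$ according to the two terms of \eqref{duhamel}. The operator $W_2$ is the multiplication by a function bounded by $\exp(- k \int_0^1 b)$, which is at most $\eps < 1$ for large $k$. If $r(t, y)$ denotes the second term, then
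$$
|r(t, y)| \le C_k \int_0^t |g(0, 2s - y)| + |r(s, 2s - y)| \, ds.
$$
By Gronwall's lemma, $W_1$ is bounded from $L^1(\mT)$ into $L^\infty(\mT)$. It has a bounded kernel and is thus compact in $L^2(\mT)$.

The mean value operator $\mE$ is doubly stochastic and vanishes on $X$. Using Theorem \ref{thm3} and arguing as in the previous subsection, we find that for every $\delta > 0$ there is $a \in \cA_{T_* + 4}$ such that $V = V_a(T_* + 4) - \mE$ has norm at most $\delta$ in $L^2(\mT)$. On functions of mean zero,
$$
W V_a(T_* + 4) W = W_2 V W + W_1 V W_2 + W_1 V W_1.
$$
In every $L^p(\mT)$, the operators $V$ and $W_1 = W - W_2$ have norm at most $2$. The first two terms therefore have total norm at most $6 \eps$. The last one has norm at most $C_k \delta$ from $L^1(\mT)$ into $L^\infty(\mT)$. Choose first $k$ and then $\delta$. Since $\eps$ is arbitrary, we obtain \eqref{norm} with $T = T_* + 12$, simultaneously for all $1 \le p \le + \infty$. \qed

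\end{document}
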